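\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\allowdisplaybreaks

\begin{document}

\title{Local and Remote Stochastic Nonzero-sum Game:\\ A Corrected Closed-loop Nash Equilibrium with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the local and remote stochastic nonzero-sum game (LRSNG) of Li, Qi and Lv. Their main theorem gives a unique closed-loop Nash equilibrium, among linear feedback gains, in terms of coupled Riccati equations. That theorem is false as printed: one of its two gains is in general not a best response, and uniqueness can fail for degenerate data. We correct the gain and give a short, self-contained proof of the corrected theorem. First, a single formula evaluates both costs for arbitrary gains. Next, the gains are replaced one at a time, backward in time. Under the original positivity and linear feedback assumptions, this yields the equilibrium and both costs, with no solvability hypothesis. The equilibrium controls are unique if the noise covariance is positive definite. The gains are unique if, in addition, the initial covariance is positive definite and the delivery probability lies strictly between zero and one. Finally, exact examples show that both corrections are needed.
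\end{abstract}

\begin{IEEEkeywords}
Linear quadratic game, local and remote players, packet dropout, closed-loop Nash equilibrium, coupled Riccati equations.
\end{IEEEkeywords}

\section{Introduction}

Linear quadratic (LQ) games are among the few dynamic games that can be solved explicitly. When the players share their information, open-loop equilibria are described by forward-backward equations and closed-loop equilibria by Riccati equations, see \cite{bo,sy}. Explicit solutions are much rarer when the information differs between the players, see \cite{gnlb}.

A tractable structure of this kind consists of a local agent, who observes the state, and a remote agent, who receives it through a link that drops packets. The cooperative problem was solved by dynamic programming in \cite{oan,aon} and by the maximum principle in \cite{lx}. Afshari and Mahajan \cite{am} later gave an elementary proof by orthogonal decomposition and completion of squares. Li, Qi and Lv \cite{lql} introduced the version with two cost functions, called LRSNG, and a related game with delayed measurements is treated in \cite{lqd}.

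The main result of \cite{lql} is its Theorem 2, on the closed-loop equilibrium. Its proof combines a quoted estimator lemma, an orthogonality lemma, a positivity induction, and a separate value function calculation for each player. We know of no other proof and of no earlier correction. The statement cannot be proved as it stands, since it fails for a scalar system with two stages (Example \ref{ex1}).

The contributions of this paper are as follows. The model, the assumptions (positivity of the weights and linear feedback) and the definition of equilibrium are those of \cite{lql}.
\begin{enumerate}
\item After one matrix in one gain formula is changed, we prove the equilibrium property and both cost formulas for all data allowed in \cite{lql}. The Riccati equations are always solvable. We prove uniqueness under nondegeneracy conditions and show that it fails without them (Theorem \ref{th2}, Remark \ref{rm-uniq}, Example \ref{ex3}).
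\item For nondegenerate data, we determine exactly when the printed theorem is true (Proposition \ref{pr2}).
\end{enumerate}

The simplification comes from evaluating the costs before optimizing. All the probability is contained in two short lemmas, which hold for arbitrary gains and treat both players at once. After them, changing one gain changes just one matrix in the cost. Optimality, uniqueness and a description of all equilibria then follow from one matrix identity, and no Riccati equation has to be expanded inside an expectation.

The ingredients have earlier sources. The splitting into estimate and error is used in \cite{oan,am,lql}. The averaged weight that repairs the gain already appears in the cooperative solution \cite[Theorem 2]{oan}, and the first equality in \eqref{step} below is the one-subsystem form of \cite[Lemma 7]{am}. Evaluating a policy and then improving it is the idea of policy iteration \cite{how,hew}. Cost difference identities and nondegenerate covariances play a similar role for the single-player regulator in \cite{fgkm,hxy}. Our proofs do not rely on any of these results.

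Section II states the problem. Section III covers the open-loop theorem of \cite{lql}, for completeness, and is not used later. Section IV contains the main theorem and its proof, Section V the examples, and Section VI the conclusion.

\emph{Notation.} For a symmetric matrix $M$, we write $|x|_M^2=x^TMx$, and $M\ge0$ ($M>0$) if $M$ is positive semidefinite (definite). The index $i$ ranges over $\{L,R\}$. All $\sigma$-algebras are completed, and equalities of random variables hold almost surely.

\section{Problem Formulation}

Consider the system
\begin{equation}\label{sys}
x_{k+1}=Ax_k+B^Lu_k^L+B^Ru_k^R+w_k,\qquad k=0,\dots,N,
\end{equation}
with $x_k\in\mathbb R^n$, $u_k^L\in\mathbb R^{m_1}$ and $u_k^R\in\mathbb R^{m_2}$. Here $x_0\sim\mathcal N(\mu,\Sigma_{x_0})$ and $w_k\sim\mathcal N(0,\Sigma_w)$, and the covariances may be singular. The variable $\gamma_k\in\{0,1\}$ equals $1$ when $x_k$ is delivered to the remote player, which has probability $p\in[0,1]$. The initial state, the $w_k$ and the $\gamma_k$ are mutually independent. The information sets are
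\[
\F_k^R=\sigma\{\gamma_0x_0,\dots,\gamma_kx_k\},\qquad
\F_k^L=\sigma\{x_0,w_0,\dots,w_{k-1}\}\vee\F_k^R,
\]
and $\mathcal U^i$ denotes the set of square integrable $(\F^i_k)$-adapted controls. The costs, with symmetric weights, are
\begin{equation}\label{cost}
J^i=\E\Big[\sum_{k=0}^N\big(|x_k|^2_{Q^i}+|u_k^L|^2_{S^i}+|u_k^R|^2_{M^i}\big)+|x_{N+1}|^2_{P^i_{N+1}}\Big].
\end{equation}

\textbf{Problem LRSNG.} Determine the Nash equilibria of \eqref{sys}--\eqref{cost} in the sense of Definitions \ref{df1} and \ref{df2} below.

\section{Open-loop Nash Equilibrium}

In this section only, the filtrations $\F^R_k\subseteq\F^L_k$ are held fixed when a control is varied, so that $\mathcal U^L$ and $\mathcal U^R$ are linear spaces. This convention is implicit in the variational argument of \cite{lql}.

\begin{definition}\label{df1}
A pair $(u^L,u^R)\in\mathcal U^L\times\mathcal U^R$ is an open-loop Nash equilibrium if each $u^i$ minimizes $J^i$ over $\mathcal U^i$ when the other control process is fixed.
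\end{definition}

Put $D^L=S^L$ and $D^R=M^R$. For $v\in\mathcal U^i$, let $z_0=0$, $z_{k+1}=Az_k+B^iv_k$, and
\[
q^i(v)=\E\Big[\sum_{k=0}^N\big(|z_k|^2_{Q^i}+|v_k|^2_{D^i}\big)+|z_{N+1}|^2_{P^i_{N+1}}\Big].
\]
For a pair of controls with state $x$, define
\[
\theta^i_N=P^i_{N+1}x_{N+1},\qquad
\theta^i_{k-1}=Q^ix_k+\E[A^T\theta^i_k\mid\F^L_k],\qquad
g^i_k=D^iu^i_k+\E[(B^i)^T\theta^i_k\mid\F^i_k].
\]

\begin{theorem}[{\cite[Theorem 1]{lql}}]\label{th1}
With the filtrations held fixed, a pair is an open-loop Nash equilibrium if and only if $q^i\ge0$ on $\mathcal U^i$ and $g^i=0$ for both $i$. Hence there is exactly one equilibrium if and only if $q^L,q^R\ge0$ and the equations $g^L=0$, $g^R=0$ have exactly one solution.
\end{theorem}

\begin{proof}
We follow the standard adjoint argument, as \cite{lql} does. Since $z_k$ is $\F_k^L$-measurable,
\[
\E[(\theta_k^i)^Tz_{k+1}-(\theta^i_{k-1})^Tz_k]=\E[(\theta_k^i)^TB^iv_k-x_k^TQ^iz_k].
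\]
Summing over $k$ shows that replacing $u^i$ by $u^i+tv$ changes $J^i$ by $t^2q^i(v)+2t\sum_k\E[(g_k^i)^Tv_k]$. This is nonnegative for all $t$ and $v$ exactly when $q^i\ge0$ and the sum vanishes for every $v$. As $g^i\in\mathcal U^i$, the latter means $g^i=0$.
\end{proof}

\section{Closed-loop Nash Equilibrium}

\subsection{Preliminaries}

Let $\cB=[B^L\ \ B^R]$, $\Lambda^i=\diag(S^i,M^i)$, $\hat x_k=\E[x_k\mid\F^R_k]$ and $\tilde x_k=x_k-\hat x_k$. The following assumptions and definition are those of \cite{lql}.

\begin{assumption}\label{as1}
For both $i$, $Q^i\ge0$, $P^i_{N+1}\ge0$, $S^i>0$ and $M^i>0$.
\end{assumption}

\begin{assumption}\label{as2}
There are deterministic gains $K_k^L\in\mathbb R^{(m_1+m_2)\times n}$ and $K_k^R\in\mathbb R^{m_1\times n}$, $0\le k\le N$, such that
\begin{equation}\label{form}
u_k^L=[I_{m_1}\ \ 0]K_k^L\hat x_k+K_k^R\tilde x_k,\qquad
u_k^R=[0\ \ I_{m_2}]K_k^L\hat x_k .
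\end{equation}
\end{assumption}

We write $J^i(K^L,K^R)$ for the resulting costs.

\begin{definition}\label{df2}
A pair of gain sequences $(K^L,K^R)$ is a closed-loop Nash equilibrium if $K^L$ minimizes $J^L(\cdot,K^R)$ and $K^R$ minimizes $J^R(K^L,\cdot)$.
\end{definition}

The superscript of a gain thus names the cost that it minimizes, not the input through which it acts.

For arbitrary gains, put $F_k=A+\cB K_k^L$ and $G_k=A+B^LK_k^R$. The first lemma writes the state as a prediction $a_k$ plus a prediction error $d_k$.

\begin{lemma}\label{lm1}
Under Assumption \ref{as2}, with $a_0=\mu$ and $d_0=x_0-\mu$,
\begin{equation}\label{est}
\hat x_k=a_k+\gamma_kd_k,\qquad \tilde x_k=(1-\gamma_k)d_k,\qquad
a_{k+1}=F_k\hat x_k,\qquad d_{k+1}=G_k\tilde x_k+w_k .
\end{equation}
\end{lemma}

\begin{proof}
The closed loop is determined recursively in $k$. So it suffices to define $\hat x_k,\tilde x_k$ by \eqref{est}, use them in \eqref{form}, and check that $\hat x_k=\E[x_k\mid\F_k^R]$. By \eqref{sys}, the state is then $x_k=\hat x_k+\tilde x_k=a_k+d_k$.

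Condition on the whole sequence $\gamma$. If $\tau$ is the last delivery time up to $k$, then $\tilde x_\tau=0$. Hence $\tilde x_k$ is linear in $w_\tau,\dots,w_{k-1}$, whereas $\hat x_k$ and the observations $\gamma_0x_0,\dots,\gamma_kx_k$ are affine in $x_0,w_0,\dots,w_{\tau-1}$. If there has been no delivery, $\tilde x_k$ is linear in $x_0-\mu,w_0,\dots,w_{k-1}$, and $\hat x_k$ and the observations are constant. In both cases $\tilde x_k$ is centered and independent of $\hat x_k$ and the observations. Therefore $\E[\tilde x_k\mid\F^R_k]=0$.

It also follows that, given $\gamma$, the vectors $a_k$ and $d_k$ are independent and Gaussian, with $d_k$ centered. Their sum $x_k$ can thus have an atom at $0$ only if $a_k=d_k=0$. Consequently $\hat x_k=\gamma_kx_k+\mathbf 1_{\{\gamma_kx_k=0\}}a_k$, which is $\F_k^R$-measurable by induction.
\end{proof}

Still for arbitrary gains, define $\Pi^i_{N+1}=\Gamma^i_{N+1}=P^i_{N+1}$ and
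\begin{equation}\label{lyap}
\begin{aligned}
W^i_{k+1}&=p\,\Pi^i_{k+1}+(1-p)\,\Gamma^i_{k+1},\\
\Pi^i_k&=Q^i+(K_k^L)^T\Lambda^iK_k^L+F_k^T\Pi^i_{k+1}F_k,\\
\Gamma^i_k&=Q^i+(K_k^R)^TS^iK_k^R+G_k^TW^i_{k+1}G_k .
\end{aligned}
\end{equation}

\begin{lemma}\label{lm2}
Under Assumption \ref{as2}, the part of $J^i$ incurred from time $k$ onward, $0\le k\le N+1$, equals
\begin{equation}\label{togo}
\E\big[|\hat x_k|^2_{\Pi^i_k}+|\tilde x_k|^2_{\Gamma^i_k}\big]+\sum_{j=k}^N\Tr(\Sigma_wW^i_{j+1}).
\end{equation}
\end{lemma}

\begin{proof}
Since $\E[\hat x_k\tilde x_k^T]=0$, the claim holds for $k=N+1$, and the expected cost of stage $k\le N$ is
\[
\E\big[|\hat x_k|^2_{Q^i}+|K^L_k\hat x_k|^2_{\Lambda^i}+|\tilde x_k|^2_{Q^i}+|K_k^R\tilde x_k|^2_{S^i}\big].
\]
The vectors $\hat x_k,\tilde x_k,w_k$ are mutually orthogonal, and $\gamma_{k+1}$ is independent of them. So \eqref{est} gives
\begin{equation}\label{step}
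\begin{aligned}
\E\big[|\hat x_{k+1}|^2_{\Pi^i_{k+1}}+|\tilde x_{k+1}|^2_{\Gamma^i_{k+1}}\big]
&=\E\big[|a_{k+1}|^2_{\Pi^i_{k+1}}+|d_{k+1}|^2_{W^i_{k+1}}\big]\\
&=\E\big[|F_k\hat x_k|^2_{\Pi^i_{k+1}}+|G_k\tilde x_k|^2_{W^i_{k+1}}\big]+\Tr(\Sigma_wW^i_{k+1}).
\end{aligned}
\end{equation}
Adding the stage cost carries the claim from $k+1$ to $k$.
\end{proof}

\subsection{The closed-loop Nash equilibrium}

The corrected coupled Riccati equations consist of \eqref{lyap} together with
\begin{align}
K_k^L&=-(H_k^L)^{-1}\cB^T\Pi^L_{k+1}A, & H^L_k&=\Lambda^L+\cB^T\Pi^L_{k+1}\cB,\label{gl}\\
K_k^R&=-(H_k^R)^{-1}(B^L)^TW^R_{k+1}A, & H^R_k&=S^R+(B^L)^TW^R_{k+1}B^L.\label{gr}
\end{align}
The matrices $\Pi^L,\Gamma^L,\Pi^R,\Gamma^R$ correspond to $P^L,\Omega^L,\Omega^R,P^R$ in \cite{lql}. The only change is that \eqref{gr} has $W^R_{k+1}$ where \cite{lql} has $\Gamma^R_{k+1}$; see Section IV-C.

\begin{theorem}\label{th2}
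Under Assumptions \ref{as1} and \ref{as2}, equations \eqref{lyap}, \eqref{gl}, \eqref{gr} have exactly one solution, and $H^L_k,H^R_k>0$. Its gains $(K^{L,*},K^{R,*})$ form a closed-loop Nash equilibrium, with controls \eqref{form} and costs
\begin{equation}\label{val}
J^i=\E\big[|\hat x_0|^2_{\Pi^i_0}+|\tilde x_0|^2_{\Gamma^i_0}\big]
+p\sum_{k=0}^N\Tr(\Sigma_w\Pi^i_{k+1})+(1-p)\sum_{k=0}^N\Tr(\Sigma_w\Gamma^i_{k+1}).
\end{equation}
If $\Sigma_w>0$, every closed-loop Nash equilibrium generates these same control processes. If also $\Sigma_{x_0}>0$ and $0<p<1$, then $(K^{L,*},K^{R,*})$ is the only equilibrium pair of gains.
\end{theorem}

Solvability is immediate. For any gains, the matrices in \eqref{lyap} are sums of positive semidefinite terms. Hence $H_k^i>0$, and the matrices at time $k+1$ determine everything at time $k$.

For the same reason, we may fix any sequence $K^L$ and solve \eqref{lyap} and \eqref{gr} alone. Denote the resulting sequence $K^R$ by $\rho(K^L)$. Then $K^{R,*}=\rho(K^{L,*})$. The rest of the theorem comes from the following description of all equilibria.

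\begin{proposition}\label{pr1}
Under Assumptions \ref{as1} and \ref{as2}, a pair $(K^L,K^R)$ is a closed-loop Nash equilibrium if and only if, along its own trajectory,
\begin{equation}\label{char}
K_k^L\hat x_k=K_k^{L,*}\hat x_k\quad\text{and}\quad
K_k^R\tilde x_k=\rho_k(K^L)\tilde x_k,\qquad 0\le k\le N.
\end{equation}
\end{proposition}

\begin{proof}
For $D>0$ and $V\ge0$, put $H=D+B^TVB$ and $K^\circ=-H^{-1}B^TVA$. Expanding both sides shows that, for every $K$,
\begin{equation}\label{sq}
K^TDK+(A+BK)^TV(A+BK)=A^TVA-(K^\circ)^THK^\circ+(K-K^\circ)^TH(K-K^\circ).
\end{equation}

Changing a gain at time $k$ does not affect the cost incurred before $k$, the vectors $\hat x_k,\tilde x_k$, or the matrices \eqref{lyap} of index greater than $k$. By Lemma \ref{lm2}, a change of $K^L_k$ therefore acts on $J^i$ only through the matrix $\Pi^i_k$ in \eqref{togo}, and a change of $K^R_k$ only through $\Gamma^i_k$.

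Starting from any pair $(K^L,K^R)$, replace $K^L_k$ by $K_k^{L,*}$ in the order $k=N,\dots,0$. When time $k$ is reached, the earlier gains are untouched, so $\hat x_k$ is still that of the original pair. The matrix $\Pi^L_{k+1}$ involves only gains already replaced, so it is the one that defines $K_k^{L,*}$. Applying \eqref{sq} with $(D,B,V)=(\Lambda^L,\cB,\Pi^L_{k+1})$ at each step and adding, we obtain
\begin{equation}\label{dl}
J^L(K^L,K^R)-J^L(K^{L,*},K^R)=\sum_{k=0}^N\E\,\big|(K_k^L-K_k^{L,*})\hat x_k\big|^2_{H^L_k}.
\end{equation}
Starting again from $(K^L,K^R)$, replace $K_k^R$ by $\rho_k(K^L)$ in the same order. At step $k$, the vector $\tilde x_k$ is the original one and $W^R_{k+1}$ is the matrix that defines $\rho_k(K^L)$. Now \eqref{sq} with $(D,B,V)=(S^R,B^L,W^R_{k+1})$ gives
\begin{equation}\label{dr}
J^R(K^L,K^R)-J^R(K^L,\rho(K^L))=\sum_{k=0}^N\E\,\big|(K_k^R-\rho_k(K^L))\tilde x_k\big|^2_{H^R_k}.
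\end{equation}
In each identity, $H^i_k>0$ is the matrix belonging to the replacing gains. Thus $K^{L,*}$ minimizes $J^L(\cdot,K^R)$ and $\rho(K^L)$ minimizes $J^R(K^L,\cdot)$. The original pair attains both minima exactly when both sums vanish, which is \eqref{char}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
The pair $(K^{L,*},K^{R,*})$ satisfies \eqref{char}, so it is an equilibrium. Formula \eqref{val} is Lemma \ref{lm2} with $k=0$.

For uniqueness, \eqref{est} shows that, for any gains,
\begin{equation}\label{cov}
\E[\hat x_k\hat x_k^T]\ge p\,\Sigma_w,\qquad \E[\tilde x_k\tilde x_k^T]\ge(1-p)\Sigma_w\qquad(k\ge1),
\end{equation}
and the same bounds hold at $k=0$ with $\Sigma_{x_0}$ in place of $\Sigma_w$. Let $\Sigma_w>0$ and let $(K^L,K^R)$ be an equilibrium. If $p>0$, then \eqref{char} and \eqref{cov} force $K^L_k=K_k^{L,*}$ for $k\ge1$, and $\rho(K^L)$ does not involve $K_0^L$. If $p=0$, then $W^R=\Gamma^R$, and $\rho(K^L)$ does not involve $K^L$ at all. Either way, $\rho(K^L)=K^{R,*}$. By \eqref{char}, the trajectory then obeys \eqref{form} and \eqref{est} with the starred gains, so the controls coincide.

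If also $\Sigma_{x_0}>0$ and $0<p<1$, both second moment matrices are positive definite for every $k\ge0$. Then \eqref{char} gives $K^L=K^{L,*}$ and $K^R=K^{R,*}$.
\end{proof}

\begin{remark}\label{rm-uniq}
Uniqueness of the gains is asserted in \cite{lql} without nondegeneracy conditions. By \eqref{char}, it fails in each of the following cases. If $p=1$, then $\tilde x_k=0$ and $K^R$ is arbitrary. If $p=0$ and $\mu=0$, then $\hat x_k=0$ and $K^L$ is arbitrary. If $\Sigma_{x_0}$ is singular, then $K_0^R$ is arbitrary on the kernel of $\Sigma_{x_0}$. Example \ref{ex3} shows that without $\Sigma_w>0$ even the controls need not be unique.
\end{remark}

\subsection{Comparison with the printed theorem}

Let $\bar K^R$ be obtained from \eqref{lyap} and \eqref{gl} when \eqref{gr} is replaced by
\begin{equation}\label{old}
\bar K_k^R=-\big[S^R+(B^L)^T\Gamma^R_{k+1}B^L\big]^{-1}(B^L)^T\Gamma^R_{k+1}A .
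\end{equation}
This is the system \cite[Eq.\ (33)]{lql}. Indeed, the equations for $\Omega^L$ and $\Omega^R$ there already have the form \eqref{lyap}. Those for $P^L$ and $P^R$ take that form by \eqref{sq} with $K=K^\circ$.

\begin{proposition}\label{pr2}
Under Assumptions \ref{as1} and \ref{as2}, the system \eqref{lyap}, \eqref{gl}, \eqref{old} has exactly one solution. With its matrices, \eqref{val} gives the costs of $(K^{L,*},\bar K^R)$, and $K^{L,*}$ minimizes $J^L(\cdot,\bar K^R)$. Moreover, $\bar K^R=K^{R,*}$ if and only if these matrices satisfy
\begin{equation}\label{crit}
p\,(B^L)^T\big(\Pi^R_{k+1}-\Gamma^R_{k+1}\big)\big(A+B^L\bar K^R_k\big)=0,\qquad 0\le k\le N.
\end{equation}
Thus \eqref{crit} is sufficient for $(K^{L,*},\bar K^R)$ to be an equilibrium. When $\Sigma_w>0$, $\Sigma_{x_0}>0$ and $0<p<1$, the conclusion of \cite[Theorem 2]{lql} holds if and only if \eqref{crit} does.
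\end{proposition}

\begin{proof}
Solvability follows as before, and Lemma \ref{lm2} and \eqref{dl} hold for arbitrary gains. Equations \eqref{old} and \eqref{gr} can be written as
\[
S^RK_k^R+(B^L)^T\Gamma^R_{k+1}G_k=0\qquad\text{and}\qquad S^RK_k^R+(B^L)^TW^R_{k+1}G_k=0,
\]
respectively. Since $W^R-\Gamma^R=p(\Pi^R-\Gamma^R)$, condition \eqref{crit} says exactly that $(K^{L,*},\bar K^R)$ also solves the corrected equations. Theorem \ref{th2} gives the rest.
\end{proof}

\begin{remark}
The gap in \cite{lql} lies between the two successive expressions for the value function difference in the proof of its Proposition 3. The terms proportional to $p$ depend on the deviating control, but they are cancelled as though that control were the proposed one. These terms account for the present error being delivered at the next step, after which it is weighted by $\Pi^R_{k+1}$ instead of $\Gamma^R_{k+1}$.
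\end{remark}

\section{Numerical Examples}

\begin{example}[The printed gain is not a best response]\label{ex1}
Take $n=m_1=m_2=N=1$, $p=\frac12$ and $\mu=0$. Let $A$, $B^L$, $B^R$, both variances and all weights equal $1$. The printed and corrected systems both give
\[
K_1^L=-\big[\tfrac13\ \ \tfrac13\big]^T,\qquad K_1^R=-\tfrac12,\qquad \Pi_1^R=\tfrac43,\qquad\Gamma_1^R=\tfrac32 .
\]
Hence $W_1^R=\frac{17}{12}$ and $K_0^{R,*}=-\frac{17}{29}$, whereas $\bar K_0^R=-\frac35$.

The failure can be checked directly. Vary $\ell=K^R_0$ and keep the other gains fixed. This gain acts only when $\gamma_0=0$, in which case $u_0^L=\ell x_0$, $u_0^R=0$ and $x_1=(1+\ell)x_0+w_0$. The expected cost from time $1$ onward is then $\frac43x_1^2+1$ if $\gamma_1=1$, and $\frac32x_1^2+1$ if $\gamma_1=0$. Therefore
\[
J^R=\text{const}+\tfrac12\big[\ell^2+\tfrac{17}{12}(1+\ell)^2\big].
\]
The bracket equals $\frac{44}{75}$ at $\ell=-\frac35$ and $\frac{17}{29}$ at $\ell=-\frac{17}{29}$. So a unilateral deviation lowers $J^R$ by $\frac1{4350}$. All hypotheses of \cite[Theorem 2]{lql} hold, but its pair of gains is not an equilibrium.
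\end{example}

\begin{example}[The example of Li, Qi and Lv]\label{ex2}
In \cite[Section V]{lql}, $N=50$, $p=\frac12$, all weights equal $I_2$, and $A$, $B^L$, $B^R$ are invertible. The printed and corrected systems agree at time $N$, where
\[
\Gamma^R_N-\Pi^R_N=A^T\big[(I_2+B^L(B^L)^T)^{-1}-(I_2+\cB\cB^T)^{-1}\big]A>0 .
\]
Also $A+B^L\bar K^R_{N-1}=(I_2+B^L(B^L)^T\Gamma^R_N)^{-1}A$ is invertible. So \eqref{crit} fails at $k=49$, and $\bar K^R_{49}\ne K^{R,*}_{49}$. By \eqref{char} and \eqref{cov}, the printed pair is not an equilibrium for any $\Sigma_w>0$.
\end{example}

\begin{example}[Two equilibria with different controls]\label{ex3}
Let $n=2$, $m_1=m_2=N=1$ and $p=\frac12$. Write $e_1,e_2$ for the unit vectors and $Z$ for the $2\times2$ matrix of ones. Take
\begin{gather*}
A=I_2,\qquad B^L=B^R=e_2,\qquad \mu=0,\qquad \Sigma_{x_0}=e_1e_1^T,\qquad \Sigma_w=0,\\
Q^i=0,\qquad S^i=M^i=1,\qquad P_2^L=0,\qquad P_2^R=Z .
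\end{gather*}
Then $K^{L,*}=0$, $\Pi_1^R=Z$, $\Gamma_1^R=\frac12Z$ and $K_0^{R,*}=-\frac37[1\ \ 1]$. The equilibrium of Theorem \ref{th2} thus has $u_0^L=-\frac37(1-\gamma_0)e_1^Tx_0$.

Now take $K_0^L=0$, $K^L_1=\diag(0,-\frac32)$ and $K^R=\rho(K^L)$. Then
\[
\Pi_1^R=\begin{bmatrix}1&-\frac12\\-\frac12&\frac52\end{bmatrix},\qquad
W_1^R=\diag\big(\tfrac34,\tfrac32\big),\qquad K_0^R=\big[0\ \ {-\tfrac35}\big].
\]
Since $x_0$ is a multiple of $e_1$, no control acts at time $0$. Hence $\hat x_1$ is a multiple of $e_1$, and $K_1^L\hat x_1=0$. By Proposition \ref{pr1}, this pair is a second equilibrium, and it has $u_0^L=0$. The mechanism is the classical informational nonuniqueness of Nash equilibria \cite[Chapter 6]{bo}: a gain that never acts on the trajectory still changes the opponent's best response.
\end{example}

\section{Conclusion}

The closed-loop theorem of \cite{lql} needs two corrections: an averaged weight in the error gain, and nondegeneracy conditions for uniqueness. With these corrections, and under the original positivity and linear feedback assumptions, it follows from one cost formula and a backward replacement of gains. The same argument describes all equilibria in the sense of Definition \ref{df2} and, for nondegenerate data, identifies exactly when the printed gains are correct.

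\end{document}
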